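\documentclass[12pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bits}{\{0,1\}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Learning Sum Product Networks of Unknown Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Decomposable and complete Sum Product Networks (D\&C SPNs) are deep generative models that support exact marginalization. Their structure is usually learned by heuristics, and Martens and Medabalimi asked whether any learning algorithm for them is provably both effective and efficient.

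We answer this question for the standard measure of fit, expected log-likelihood per variable, with efficiency meaning quasi-polynomial time. Given only independent samples from a D\&C SPN of size $s$ over $n$ binary variables, our algorithm outputs a D\&C SPN whose expected log-likelihood is within $\epsilon$ bits per variable of the optimum, in time $\exp((\log(s)/\epsilon)^{\bigO(1)})$. Nothing is assumed about the graph, the scopes, the depth or the weights of the target. When the output is only required to support evaluation and sampling, a second algorithm comes within $\epsilon$ bits per variable of the best size-$s$ D\&C SPN on \emph{every} data distribution, in time $n^{\bigO(\log(s)/\epsilon)}$. We prove that every statistical query algorithm has complexity $n^{\Omega(\log(s)/\epsilon)}$, even when the data come from such an SPN. In that model, therefore, the second algorithm is optimal up to a constant in the exponent, and neither the quasi-polynomial running time nor the per-variable measure of error can be avoided.
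\end{abstract}

\section{Introduction}

A Sum Product Network \citep{PD} describes a distribution by alternately forming mixtures and products, starting from distributions of single variables. If the network is decomposable and complete (``D\&C''), any marginal probability can be obtained from one pass through it. A model of this kind can be fitted once and then used to predict any variable from any set of others.

To fit one, it is necessary to decide how the variables are to be divided at each product node. The best known method is that of \citet{GD}, which recursively clusters the examples and splits the variables into groups that look independent. Many alternatives have been proposed \citep[e.g.][]{PGP,RL}, but they come without a guarantee that the result fits nearly as well as the network which generated the data. \citet{MM} showed that the D\&C conditions allow unusually strong theorems about what these models can represent. They closed by asking whether the same conditions also allow a learning algorithm that is provably effective and efficient.

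On the strictest reading of ``effective'' the answer is very likely no. A D\&C SPN of linear size can generate noisy labeled examples of a parity function, so learning to a small total KL divergence is at least as hard as learning parity with noise \citep{KMRRSS}. But a learner that overlooks such a parity loses at most one bit on an example with $n$ variables. Density models are ordinarily compared by their log-likelihood in bits per variable, and on that scale the loss vanishes as $n$ grows. So the question remains: can one efficiently find a D\&C SPN whose log-likelihood per variable is nearly optimal?

We show that this can be done in quasi-polynomial time, for all D\&C SPNs over binary variables and from samples alone. To our knowledge this is the first guarantee of its kind for networks whose structure and depth are unrestricted. The algorithm has the same outline as that of \citet{GD}, with new rules for clustering and splitting.

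What makes the problem difficult is that a D\&C SPN does not have one dependency structure. The children of a sum node may divide the variables in unrelated ways, and this can happen again at every level. Each example thus has its own hidden hierarchy of variables, drawn from exponentially many. In addition, dependence may be invisible on every pair or triple of variables. Our approach is to compute a dependency graph for \emph{each example} by linear programming, and to cluster the examples by a few random edges of their graphs.

In Section~\ref{sec:defs} we define the learning problem and discuss earlier work. In Section~\ref{sec:decomp} we give the two decompositions of D\&C SPNs on which our algorithms rely.

In Section~\ref{sec:agnostic} we drop the requirement that the output be an SPN. We give a short algorithm that competes with the best D\&C SPN of size $s$ on an arbitrary data distribution, to within $\epsilon$ bits per variable, in time $n^{\bigO(\log(s)/\epsilon)}$ (Theorem~\ref{thm:agnostic}).

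In Section~\ref{sec:lower} we prove a matching lower bound for statistical query algorithms, which uses no complexity assumption (Theorem~\ref{thm:lower}).

Section~\ref{sec:main} contains our main result (Theorem~\ref{thm:main}), the algorithm whose output is itself a D\&C SPN. Proofs are given in the appendices.

\section{Definitions and Notation}
\label{sec:defs}

Logarithms are to base 2. We write $H$ for entropy, $I$ for mutual information, and $H_2$ for the binary entropy function. For a set $A$ of variables, $x_A$ is the restriction of an assignment $x$ to $A$, and $p_A$ is the marginal of a distribution $p$ on $A$. For numbers $\xi_i$ indexed by variables we write $\xi(A)=\sum_{i\in A}\xi_i$. All constants hidden by $\bigO(\cdot)$ are absolute.

\subsection{D\&C SPNs}

An SPN over $x\in\bits^n$ is a rooted directed acyclic graph. Each leaf computes a non-negative function of one variable. Each other node computes either the product of its children or a sum of its children with non-negative weights. The \emph{scope} of a node is the set of variables occurring at the leaves below it, and the scope of the root is $[n]$. The \emph{size} $s$ is the number of nodes, so $s\ge n$, and we assume $n\ge2$. The distribution of the SPN is the function computed at the root, normalized to sum to 1.

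\begin{definition}
An SPN is \emph{D\&C} if the children of each product node have pairwise disjoint scopes and the children of each sum node have equal scopes.
\end{definition}

After deleting nodes that compute zero, a D\&C SPN can be rescaled so that each node $v$ computes a distribution $p^v$ on its scope and the weights at each sum node add up to 1 \citep[Section 2.4]{MM}. We may also replace each product node by a tree of products with two children, which leaves at most $s^2$ nodes. We assume this form when analyzing a target, and throughout we put
\[
M=2s^4 .
\]

\subsection{The learning problem}

The learner is told $n$ and $s$, and receives independent samples from a distribution $D$ on $\bits^n$. The \emph{log-loss} of a distribution $q$ is
\[
\E_{X\sim D}[-\log q(X)] = H(D)+\KL(D\,\|\,q).
\]

\begin{definition}
We say that $q$ is \emph{within $\epsilon$ bits per variable} of $D$ if $\KL(D\,\|\,q)\le\epsilon n$.
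\end{definition}

By the chain rule, this says that for every ordering of the variables, the prediction made by $q$ for the next variable has average KL error at most $\epsilon$. If $q$ is a D\&C SPN, all of these predictions can be computed in time polynomial in its size.

Our algorithms use real arithmetic and logarithms. Their estimates and optimizations only need to be accurate to the stated additive errors, so we do not discuss rounding. We will use the following simple estimator.

\begin{fact}
\label{fact:table}
Let $D$ be a distribution on $m$ binary variables and let $b\le m$. Let $\mu$ be the average of the uniform distribution and the empirical distribution of $2^{\bigO(b)}\log(2m/\delta)$ samples. With probability $1-\delta$, we have $\mu_B\ge D_B/2$ pointwise for all sets $B$ with $|B|\le b$. In particular, if $b=m$ then $\KL(D\,\|\,\mu)\le1$.
\end{fact}

\subsection{Relationship to previous work}

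\citet{AA} bound the number of samples needed to learn an SPN with a given tree structure, without giving an efficient algorithm. Algorithms with guarantees are known for several subclasses of D\&C SPNs. These include tree-shaped graphical models \citep{CL}, fully observed graphical models of bounded treewidth \citep{NB,CG}, mixtures of product distributions and of subcubes \citep{FOS,CM}, and well-conditioned hidden Markov models \citep{HKZ}. Those results give small total error, which is stronger than what we obtain, but they do so under restrictions that we do not impose.

The closest result in spirit is due to \citet{SKLV}. They show that a hidden Markov model with $s$ states can be predicted to average KL error $\epsilon$ from the last $\bigO(\log(s)/\epsilon)$ symbols, and they give matching evidence of hardness. In their setting the variables come in a known order, so the relevant context of each symbol is known and is the same in all examples. In ours the context is unknown and changes from one example to the next. We credit the sources of individual techniques where they are used.

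\section{Decomposing the Marginals of a D\&C SPN}
\label{sec:decomp}

Let $p$ be the distribution of a D\&C SPN of size $s$, and let $A\subseteq[n]$ have $m\ge2$ elements. The first lemma says that each assignment to $A$ is explained by one of a few balanced factorizations.

\begin{lemma}
\label{lem:halves}
There are at most $M$ triples $(S_t,g_t,g'_t)$, where $S_t\subseteq A$ satisfies $m/3\le|S_t|\le2m/3$ and $g_t,g'_t$ are distributions on the variables in $S_t$ and $A\setminus S_t$, such that for all $x$
\[
p_A(x)\le\max_t\; g_t(x_{S_t})\,g'_t(x_{A\setminus S_t}).
\]
\end{lemma}

The second says that each assignment is also explained by a factorization into small parts. There may be exponentially many such factorizations, but they are all assembled from one short list. A \emph{piece} is a pair $(B,g)$ in which $B$ is a non-empty set of variables and $g$ is a distribution on them.

\begin{lemma}
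\label{lem:pieces}
Let $1\le b\le m$ be an integer. There is a list $\mathcal G$ of at most $M$ pieces, each with $B\subseteq A$ and $|B|\le b$, with the following property. For each $x$ there is a sublist $\mathcal P(x)$ of at most $4m/b$ pieces whose sets partition $A$ and for which
\[
p_A(x)\le\prod_{(B,g)\in\mathcal P(x)} g(x_B).
\]
\end{lemma}

Both lemmas follow from the standard argument of descending into the larger child of each product, as in depth reduction \citep{VSBR}. The first is a version of the decomposition used by \citet{MM}, and an algebraic statement similar to the second is Lemma 3.3 of \citet{ZR}. We include proofs because we need these forms for every marginal. They are the only properties of the target that our algorithms use.

\section{Competing With the Best D\&C SPN on Arbitrary Data}
\label{sec:agnostic}

In this section $D$ is arbitrary, and the output need not be an SPN.

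\begin{theorem}
\label{thm:agnostic}
For each integer $1\le b\le n$ there is an algorithm that runs in time $n^{\bigO(b)}\poly(s)$ on samples from any distribution $D$ and, with probability $0.99$, outputs a distribution $q$ such that
\[
\E_D[-\log q(X)]\;\le\;\E_D[-\log p(X)]+\frac{4n}{b}\log(8M)+2
\]
for the distribution $p$ of every D\&C SPN of size $s$. The distribution $q$ can be evaluated and sampled in time $2^{\bigO(b)}\poly(s)$.
\end{theorem}

Taking $b=\Theta(\log(s)/\epsilon)$, when this is at most $n$, gives an excess loss of $\epsilon$ bits per variable in time $n^{\bigO(\log(s)/\epsilon)}$. The output then has size $s^{\bigO(1/\epsilon)}$.

The algorithm never tries to find the partition $\mathcal P(x)$. A \emph{pattern} is a pair $c=(B,a)$ with $|B|\le b$ and $a\in\bits^B$. Given a strictly positive distribution $q$, put
\[
\rho_c(x)=\prod_{i\in B}\frac{\ind[x_i=a_i]}{q(x_i\mid x_1,\dots,x_{i-1})}.
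\]
Then $q\rho_c$ is a distribution: it generates the variables in order according to $q$, except that those in $B$ are set to $a$. Starting from the uniform distribution, we replace $q$ by $q\cdot(1-\theta+\theta\rho_c)$ for as long as some pattern $c$ and weight $\theta$ lower the log-loss appreciably.

When this process stops, no single piece predicts its own variables much better than $q$ does. The loss of $q$ is a sum over variables, so these statements can be added up over any partition into pieces, including one that depends on $x$. This reasoning is in the style of prediction with specialists \citep{FSSW}. The outer loop resembles greedy mixture fitting \citep{LB} and multicalibration \citep{HKRR}.

The output of this algorithm supports conditioning in one order only. It does not provide the general marginalization for which SPNs are used, and we return to this in Section~\ref{sec:main}.

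\section{The Limits of Learning}
\label{sec:lower}

A \emph{statistical query algorithm} with tolerance $\tau$ has access to $D$ only by submitting functions $\phi:\bits^n\to[-1,1]$, for each of which it receives an arbitrary number within $\tau$ of $\E_D[\phi]$ \citep{Kearns,FGRVX}. The algorithm of Section~\ref{sec:agnostic} is of this kind, and both its number of queries and $1/\tau$ are $n^{\bigO(\log(s)/\epsilon)}$. This exponent cannot be improved by more than a constant factor.

\begin{theorem}
\label{thm:lower}
There is a constant $c>0$ such that the following holds. Suppose that $s\ge n^2$ and $\log(s)/\sqrt n\le\epsilon\le10^{-3}$, and put $Q=n^{c\log(s)/\epsilon}$. For every randomized algorithm that makes at most $Q$ statistical queries of tolerance $1/Q$, there are a D\&C SPN of size at most $s$ and valid answers to the queries for which the output is within $\epsilon$ bits per variable of the SPN with probability only $o(1)$ as $n\to\infty$.
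\end{theorem}

The theorem places no restriction on the form of the output. With $s=n^2$ and constant $\epsilon$, it rules out polynomial complexity. With $\epsilon=\log(s)/\sqrt n$, it shows that a total KL error of $\sqrt n$ already requires complexity $n^{\Omega(\sqrt n)}$.

The hard distributions are products of short noisy linear codes on hidden blocks of variables. The proof follows the Fourier method of \citet{BFJKMR}. Codes play a similar part in the lower bound of \citet{SKLV}.

\section{Learning a D\&C SPN}
\label{sec:main}

\subsection{Main result}

\begin{theorem}
\label{thm:main}
There is an algorithm with the following guarantee. Let $p$ be the distribution of any D\&C SPN of size $s$ over $\bits^n$, and let $1/n\le\epsilon\le1$. Given $n$, $s$, $\epsilon$ and independent samples from $p$, the algorithm outputs a D\&C SPN whose distribution $q$ satisfies
\[
\KL(p\,\|\,q)\le\epsilon n
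\]
with probability $0.99$. Its running time, and hence also the number of samples and the size of the output, is $\exp\big(\bigO(\log(s)^{23}/\epsilon^{7})\big)$.
\end{theorem}

We have not tried to make the exponents small. The algorithm uses the parameters
\[
\sigma=\log M,\quad \eta=\frac{c_0\,\epsilon}{\sigma^2},\quad L=\Big\lceil\frac{\sigma}{\eta}\Big\rceil,\quad \Lambda=3L\sigma,\quad b=\Big\lceil\Big(\frac{L\Lambda}{\eta}\Big)^2\Big\rceil,\quad m_0=\lceil b\sigma\Lambda\rceil,
\]
where $c_0\in(0,1)$ is a small absolute constant. Note that $m_0=\bigO(\sigma^{23}/\epsilon^7)$.

Each step of the recursion is given a set $A$ of variables and a distribution $D$ on them. It assigns a cluster label $W$ to each example and chooses a balanced split of $A$ for each cluster. The following theorem says that this can be done so that the two sides are nearly independent within a typical cluster.

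\begin{theorem}
\label{thm:split}
Let $|A|=m\ge m_0$, and let $D$ be a distribution on $\bits^A$ with $D\le2^{\sigma\Lambda}p_A$ pointwise. From samples of $D$, in time $2^{\bigO(m_0)}\poly(\log(1/\delta))$ and with probability $1-\delta$, one can construct a randomized map $x\mapsto W$ and a set $R_w\subseteq A$ for each label $w$, such that for $X\sim D$:
\begin{enumerate}
\item every label has probability at least $2^{-\Lambda}$, and the map runs in time $2^{\bigO(m_0)}$;
\item $m/4\le|R_w|\le3m/4$ for every $w$;
\item $I(X_{R_W};X_{A\setminus R_W}\mid W)=\bigO(\sigma\eta m)$.
\end{enumerate}
\end{theorem}

The quantity in item 3 is the average over $w$ of $I(X_{R_w};X_{A\setminus R_w}\mid W=w)$.

Theorem~\ref{thm:main} follows by creating a sum node with one child for each label $w$. That child is the product of two networks, learned recursively on $R_w$ and on $A\setminus R_w$ from the examples labeled $w$. Sets with fewer than $m_0$ variables are handled by a table.

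The rest of this section is devoted to Theorem~\ref{thm:split}. We first attach to each example a weighted collection of small sets of variables, called cells. We then prove two statements about them. The hidden split given by Lemma~\ref{lem:halves} cuts few cells, and \emph{any} split that cuts few cells has small mutual information. Together these turn the problem into one of graph partitioning.

From now on $A$ and $D$ are as in Theorem~\ref{thm:split}, and $X\sim D$. Errors will be measured in units of
\[
\kappa=m\Lambda/b .
\]
Our assumptions give $\KL(D\,\|\,p_A)\le\sigma\Lambda\le\kappa$ and $\log b\le\log m\le\sigma$.

\subsection{Entropy inequalities for sets chosen from the data}

Shearer's inequality bounds the entropy of $X$ by a weighted sum of the entropies of sets that cover the variables \citep{CGFS,MT}. We need to use it when the cover is chosen after looking at $X$. Two elementary lemmas make this possible.

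Given an ordering of $A$, let $\ell_i=-\log D(X_i\mid X_j,\ j\text{ before }i)$. If $S$ is an initial segment of the ordering, then $\ell(S)=-\log D_S(X_S)$.

\begin{lemma}
\label{lem:betting}
Let $C,C'\subseteq A$, where every element of $C'$ precedes every element of $C$. For any conditional distribution $g$ of the variables in $C$ given those in $C'$,
\[
\E\big[2^{\ell(C)}\,g(X_C\mid X_{C'})\big]\le1 .
\]
\end{lemma}

So a fixed local model is unlikely to save many bits over the true conditional probabilities. The next lemma limits what can be gained by choosing among local models in hindsight. It is a version of a familiar bound on selection bias \citep[cf.][]{RZ}.

\begin{lemma}
\label{lem:select}
Let $y_e$ be finitely many non-negative constants with $\sum_e y_e\le2^\Lambda$. Let $\alpha_e$ and $Z_e$ be arbitrarily dependent random variables with $0\le\alpha_e\le y_e$ and $\E[2^{Z_e}]\le2$. Then
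\[
\E\sum_e\alpha_eZ_e\;\le\;\Lambda\,\E\sum_e\alpha_e+2 .
\]
\end{lemma}

\subsection{A linear program that produces the cells}

Compute $\mu$ as in Fact~\ref{fact:table}, and assume that its conclusion holds. For $C\subseteq B\subseteq A$ with $|B|\le b$ put
\[
h_x(B)=-\log\mu_B(x_B),\qquad \iota_x(B,C)=h_x(C)+h_x(B\setminus C)-h_x(B).
\]
Thus $\iota_x(B,C)$ is the number of bits lost on $x$ by coding the two parts of $B$ separately.

\begin{definition}
For $0\le k\le L$, an \emph{item} of level $k$ is a tuple $e=(B;C_1,\dots,C_k)$ with $B\subseteq A$, $1\le|B|\le b$ and $C_j\subseteq B$. If $|B|=1$ we require all $C_j$ to be empty, and call $e$ a singleton. The \emph{cells} of $e$ are the classes of elements of $B$ that belong to exactly the same sets $C_j$. The cost of $e$ on $x$ is
\[
\cost_x(e)=h_x(B)+3\Lambda+\frac1L\sum_{j=1}^k\iota_x(B,C_j)+\frac{\Lambda}{b\sigma}\sum_{P\text{ a cell of }e}|P|\log|P| .
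\]
\end{definition}

The first term asks the sets $B$ to compress $x$ well, and the second pays for choosing them in hindsight. The last two ask for each $B$ to be divided into small cells by cuts that lose little information. In a sum over items, $B$ and $C_j$ always refer to the current item.

\begin{definition}
A \emph{capacity vector} of level $k$ gives each item of level $k$ a number $y_e\in[0,1]$. Singletons have capacity 1, and the other capacities add up to at most $M^{k+1}$. A \emph{cover} subject to $y$ is a vector $\alpha$ such that
\[
0\le\alpha_e\le y_e\ \text{ for all }e,\qquad \sum_{e:\,i\in B}\alpha_e=1\ \text{ for all }i\in A .
\]
Let $V(x,y)$ be the minimum of $\sum_e\alpha_e\cost_x(e)$ over these covers, and let $\opt_k$ be the minimum of $\E[V(X,y)]$ over capacity vectors of level $k$.
\end{definition}

Each example has its own cover, but the capacities are shared by all examples. This is what allows us to apply Lemma~\ref{lem:select}. Without it, an example could choose among all small sets and find accidental regularities.

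The values $\opt_0\ge\opt_1\ge\dots\ge\opt_L$ turn out to lie in an interval of length $\bigO(\kappa)$. So, as in the proof of a regularity lemma \citep[e.g.][]{FK}, there is a level at which one more cut is of little use.

\begin{proposition}
\label{prop:lp}
Within the time and failure probability allowed in Theorem~\ref{thm:split}, one can find a level $k<L$, a capacity vector $y$ of that level, and a map $x\mapsto\alpha(x)$ to covers subject to $y$, computable in time $2^{\bigO(m_0)}$, with the following properties. Writing $\alpha_e=\alpha_e(X)$,
\begin{align}
\E\sum_e\alpha_e\cost_X(e)&\le\opt_{k+1}+\bigO(\kappa/L),\label{eq:stable}\\
\Lambda\,\E\sum_e\alpha_e&\le\bigO(\kappa),\label{eq:few}\\
\Big|\E\sum_e\alpha_eh_X(B)-H(X)\Big|&\le\bigO(\kappa),\label{eq:tight}\\
\sum_{j=1}^k\E\sum_e\alpha_e\iota_X(B,C_j)&\le\bigO(L\kappa).\label{eq:cheap}
\end{align}
\end{proposition}

Fix these $k$, $y$ and $\alpha$. For a set $S$ of variables, the extent to which it cuts the cells is measured by
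\[
\dist_e(S)=\sum_{P\text{ a cell of }e}\min\{|P\cap S|,|P\setminus S|\},\qquad
\dist_x(S)=\sum_e\alpha_e(x)\dist_e(S).
\]

\subsection{The hidden split cuts few cells}

Let $T=T(X)$ be an index attaining the maximum in Lemma~\ref{lem:halves}. The learner knows neither $T$ nor the sets $S_t$.

\begin{proposition}
\label{prop:hidden}
$\E[\dist_X(S_T)]=\bigO(\eta m)$.
\end{proposition}

To prove this we append the cut $B\cap S_T$ to every item. There are at most $M$ values of $T$, so the result is feasible at level $k+1$. We show that the new cuts lose little information. If they also divided many cells, the cost would fall by more than eqn.~\ref{eq:stable} permits.

\subsection{Every split that cuts few cells is good}

For the converse we must control arbitrary unions of cells, although the linear program only charged for the $k$ cuts that generate them. An item may have as many as $b$ cells, so adding up a separate bound for each cell would give nothing. The following inequality loses only a factor of $\sqrt b$.

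\begin{lemma}
\label{lem:sqrt}
Let $e=(B;C_1,\dots,C_k)$ be an item, let $Y$ be any random element of $\bits^B$, and put $f(C)=I(Y_C;Y_{B\setminus C})$. Then for every $C\subseteq B$,
\[
f(C)\le\dist_e(C)+\sqrt b\,\sum_{j=1}^kf(C_j).
\]
\end{lemma}

The proof applies Parseval's identity to the greedy vector of \citet{Edmonds}. A square root arises for a related reason in the algorithms of \citet{SF} for submodular cuts. Since $\kappa$ is proportional to $1/b$, we can afford this loss.

\begin{proposition}
\label{prop:sound}
Let $W$ be any random variable, jointly distributed with $X$, that takes at most $2^\Lambda$ values, and let the sets $R_w\subseteq A$ be arbitrary. Then
\[
I(X_{R_W};X_{A\setminus R_W}\mid W)\le\E[\dist_X(R_W)]+\bigO(\eta m).
\]
\end{proposition}

\subsection{Clustering the examples}

We could now choose a good split for each example separately, but specifying it might cost $m$ bits. We need a short label from which a good split can be inferred.

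Define a \emph{random edge of $x$} as follows. Choose $i\in A$ uniformly. Choose an item $e$ with $i\in B$, with probability $\alpha_e(x)$. Then choose $j$ uniformly from the cell of $e$ that contains $i$, and return $(i,j)$.

The label $W$ of $x$ is a list of $L$ independent random edges of $x$. With probability $\eta$ we use a uniformly random element of $(A\times A)^L$ instead, so that no label is too rare. Since there are only $M$ hidden splits, these few edges carry enough information to select a good one.

For each label $w$, let $\Gamma_w$ be the weighted graph on $A$ in which the weight of $\{i,j\}$ is the probability that $W=w$ and that one more random edge of the same example $X$ joins $i$ and $j$. These graphs can be estimated from samples. We obtain $R_w$ by applying the following theorem to the estimate of $\Gamma_w$.

\begin{theorem}[\citealp{LR}]
\label{thm:lr}
Given a graph on $m$ vertices with non-negative edge weights, one can find in polynomial time a cut with at least $m/4$ vertices on each side, whose weight is at most $\bigO(\log m)$ times the least weight of a cut with at least $m/3$ vertices on each side.
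\end{theorem}

\begin{proposition}
\label{prop:cluster}
Suppose that the errors in the estimated weights, summed in absolute value over all labels and edges, are at most $\eta$. Then $\E[\dist_X(R_W)]=\bigO(\sigma\eta m)$.
\end{proposition}

Propositions~\ref{prop:sound} and~\ref{prop:cluster} give item 3 of Theorem~\ref{thm:split}, and with it Theorem~\ref{thm:main}.

\section{Discussion and future directions}

The decompositions that limit what D\&C SPNs can represent also make them learnable. Every marginal is explained by small pieces from a short list, which can be searched for directly. Every marginal is also explained by a few balanced splits, which allows the local information to be organized into a tractable network again.

Theorem~\ref{thm:main} is a statement about complexity, and its algorithm is far too slow to run. It assumes that the data come from an SPN, it returns a network that may be quasi-polynomially larger than the target, and it does not recover the target's graph. Some questions that it leaves open are:
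\begin{itemize}
\item Can a D\&C SPN be produced in the time $n^{\bigO(\log(s)/\epsilon)}$ of Theorem~\ref{thm:agnostic}? Can its size be made polynomial for each fixed $\epsilon$?
\item How well can an algorithm that must output a D\&C SPN do on arbitrary data?
\item For data of low entropy, can the error $\epsilon n$ be replaced by $\epsilon H(p)+\poly(\log(s)/\epsilon)$?
\item Can small \emph{total} error be achieved in quasi-polynomial time if the learner may query marginal probabilities to high precision? Theorem~\ref{thm:lower} does not apply to such a learner.
\end{itemize}

The proof also suggests an experiment. Our algorithm clusters examples according to which variables depend on each other in them, while practical methods usually cluster them by their values. It would be interesting to know whether a cheap version of the first rule improves structure learning on real data.

\begin{thebibliography}{99}

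\bibitem[Aden-Ali and Ashtiani(2020)]{AA}
I.~Aden-Ali and H.~Ashtiani. On the sample complexity of learning sum-product networks. In \emph{AISTATS}, 2020. arXiv:1912.02765.

\bibitem[Blum et~al.(1994)]{BFJKMR}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem[Chechetka and Guestrin(2007)]{CG}
A.~Chechetka and C.~Guestrin. Efficient principled learning of thin junction trees. In \emph{NIPS}, 2007.

\bibitem[Chen and Moitra(2019)]{CM}
S.~Chen and A.~Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In \emph{STOC}, 2019.

\bibitem[Chow and Liu(1968)]{CL}
C.~K. Chow and C.~N. Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Transactions on Information Theory}, 14(3), 1968.

\bibitem[Chung et~al.(1986)]{CGFS}
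F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{Journal of Combinatorial Theory, Series A}, 43(1), 1986.

\bibitem[Edmonds(1970)]{Edmonds}
J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.

\bibitem[Feldman et~al.(2008)]{FOS}
J.~Feldman, R.~O'Donnell, and R.~Servedio. Learning mixtures of product distributions over discrete domains. \emph{SIAM Journal on Computing}, 37(5), 2008.

\bibitem[Feldman et~al.(2017)]{FGRVX}
V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{Journal of the ACM}, 64(2), 2017.

\bibitem[Freund et~al.(1997)]{FSSW}
Y.~Freund, R.~Schapire, Y.~Singer, and M.~Warmuth. Using and combining predictors that specialize. In \emph{STOC}, 1997.

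\bibitem[Frieze and Kannan(1999)]{FK}
A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19(2), 1999.

\bibitem[Gens and Domingos(2013)]{GD}
R.~Gens and P.~Domingos. Learning the structure of sum-product networks. In \emph{ICML}, 2013.

\bibitem[H\'ebert-Johnson et~al.(2018)]{HKRR}
\'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[Hsu et~al.(2012)]{HKZ}
D.~Hsu, S.~Kakade, and T.~Zhang. A spectral algorithm for learning hidden Markov models. \emph{Journal of Computer and System Sciences}, 78(5), 2012.

\bibitem[Kearns(1998)]{Kearns}
M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6), 1998.

\bibitem[Kearns et~al.(1994)]{KMRRSS}
M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~Schapire, and L.~Sellie. On the learnability of discrete distributions. In \emph{STOC}, 1994.

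\bibitem[Leighton and Rao(1999)]{LR}
T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM}, 46(6), 1999.

\bibitem[Li and Barron(1999)]{LB}
J.~Q. Li and A.~Barron. Mixture density estimation. In \emph{NIPS}, 1999.

\bibitem[Madiman and Tetali(2010)]{MT}
M.~Madiman and P.~Tetali. Information inequalities for joint distributions, with interpretations and applications. \emph{IEEE Transactions on Information Theory}, 56(6), 2010.

\bibitem[Martens and Medabalimi(2014)]{MM}
J.~Martens and V.~Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

\bibitem[Peharz et~al.(2013)]{PGP}
R.~Peharz, B.~Geiger, and F.~Pernkopf. Greedy part-wise learning of sum-product networks. In \emph{ECML PKDD}, 2013.

\bibitem[Poon and Domingos(2011)]{PD}
H.~Poon and P.~Domingos. Sum-product networks: a new deep architecture. In \emph{UAI}, 2011.

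\bibitem[Rooshenas and Lowd(2014)]{RL}
A.~Rooshenas and D.~Lowd. Learning sum-product networks with direct and indirect variable interactions. In \emph{ICML}, 2014.

\bibitem[Russo and Zou(2016)]{RZ}
D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.

\bibitem[Sharan et~al.(2018)]{SKLV}
V.~Sharan, S.~Kakade, P.~Liang, and G.~Valiant. Prediction with a short memory. In \emph{STOC}, 2018.

\bibitem[Svitkina and Fleischer(2011)]{SF}
Z.~Svitkina and L.~Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem[Valiant et~al.(1983)]{VSBR}
L.~Valiant, S.~Skyum, S.~Berkowitz, and C.~Rackoff. Fast parallel computation of polynomials using few processors. \emph{SIAM Journal on Computing}, 12(4), 1983.

\bibitem[Zhu and Ren(2026)]{ZR}
Z.~Zhu and J.~Ren. General arithmetic circuit lower bounds for the Nisan--Wigderson polynomial. arXiv:2612.29936, 2026.

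\end{thebibliography}

\newpage
\appendix

\section{Proofs for Section \ref{sec:defs}}

\begin{proof}[Proof of Fact~\ref{fact:table}]
There are at most $(2m+1)^b$ pairs $(B,a)$ with $|B|\le b$ and $a\in\bits^B$. By Hoeffding's inequality and a union bound, the stated number of samples makes every empirical frequency at least $D_B(a)-2^{-b}$. Then
\[
\mu_B(a)\ge\tfrac12\big(D_B(a)-2^{-b}\big)+\tfrac12\,2^{-|B|}\ge\tfrac12D_B(a).\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:decomp}}

For a node $v$, let $A_v$ be the intersection of its scope with $A$, and let $\bar p^{\,v}$ be the marginal of $p^v$ on $A_v$. By the D\&C conditions, these marginals satisfy the same sum and product relations as the $p^v$.

Consider the following \emph{walk} from a node $u$. At a sum node it moves to a child chosen according to the weights. At a product node it moves to the child $v$ with larger $|A_v|$, breaking ties in a fixed way. Suppose that the walk is stopped on first entering some fixed set of nodes, and that it always stops. Expanding $\bar p^{\,u}$ along all possible walks gives
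\begin{equation}
\label{eq:walk}
\bar p^{\,u}(x_{A_u})=\sum_v\pi_{u,v}\;g_{u,v}(x_{A_u\setminus A_v})\;\bar p^{\,v}(x_{A_v}),
\end{equation}
where $\pi_{u,v}$ is the probability of stopping at $v$ and $g_{u,v}$ is a distribution. Indeed, for one walk from $u$ to $v$, the children not taken at product nodes have sets that partition $A_u\setminus A_v$. The product of their marginals is a distribution on that set, and $g_{u,v}$ is the average of these products over the walks that stop at $v$.

\begin{proof}[Proof of Lemma~\ref{lem:halves}]
Start at the root and stop at the first node $v$ with $|A_v|\le2m/3$. Every leaf satisfies this condition, so the walk stops. A step reduces $|A_v|$ by at most half, so $|A_v|\ge m/3$ at the stopping node. By eqn.~\ref{eq:walk}, $p_A$ is a convex combination of at most $s^2$ products of the required form, and so it is at most their maximum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
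For each node $u$ with $|A_u|\le b$, put the piece $(A_u,\bar p^{\,u})$ in $\mathcal G$. For each node $u$ with $|A_u|>b$, stop the walk from $u$ at the first product node $v$ whose children $v',v''$ both satisfy $|A_{v'}|,|A_{v''}|\le|A_u|-b$. This happens before a leaf is reached, because $|A_u|-b\ge1$. At the stopping node $|A_v|>|A_u|-b$, since otherwise the walk would have stopped earlier. Put the pieces $(A_u\setminus A_v,g_{u,v})$ in $\mathcal G$. Pieces with an empty set equal the constant 1 and are omitted. The list has at most $s^2+s^4\le M$ members.

Let $J(a)=\max\{1,4a/b-1\}$. We show by induction on $a=|A_u|$ that $\bar p^{\,u}$ is a convex combination of products of at most $J(a)$ pieces of $\mathcal G$ whose sets partition $A_u$. This is clear for $a\le b$. For $a>b$, substitute $\bar p^{\,v}=\bar p^{\,v'}\bar p^{\,v''}$ in eqn.~\ref{eq:walk}. It suffices to check that $1+J(a')+J(a'')\le4a/b-1$ whenever $a',a''\le a-b$ and $a'+a''\le a$. If both $a'$ and $a''$ are below $b/2$, the left side is 3. If exactly one is, it is at most $1+4(a-b)/b$. If neither is, it equals $4(a'+a'')/b-1$. The inequality holds in all three cases.

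Apply this at the root, and let $\mathcal P(x)$ be a product in the combination that is largest at $x$.
\end{proof}

\section{Proofs for Section \ref{sec:agnostic}}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Put $\tau=2^{-b}/M$, and let $\theta$ range over the powers of 2 in $[\tau/8,1/2]$. Start with $q$ uniform. In each round, estimate every gain
\[
\E_D\log\big(1-\theta+\theta\rho_c(X)\big)
\]
to within $\tau/4$, using fresh samples. If some estimate is at least $\tau/2$, perform the corresponding update. Otherwise output $q$.

The log-loss starts at $n$, is never negative, and falls by at least $\tau/4$ with each update. So there are at most $N=4n/\tau$ updates. An update reduces $q(x)$ by at most half, so $\rho_c(x)\le1/q(x)\le2^{n+N}$. The functions being averaged therefore take values in $[-1,n+N]$, and Hoeffding's inequality shows that $n^{\bigO(b)}\poly(s)$ samples and time suffice.

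An update multiplies the marginal $q(x_1,\dots,x_i)$ by $1-\theta+\theta\rho$, where $\rho$ consists of the factors of $\rho_c(x)$ with index at most $i$. So all the marginals of prefixes of $x$ can be computed by replaying the updates, at a cost of $\bigO(n)$ operations each. This gives the claims about evaluation and sampling.

It remains to bound the loss of the final $q$, for which all gains are at most $\tau$. Write $\log^+z=\max\{0,\log z\}$. Since $\log(1-\theta)\ge-2\theta$, we have $\log(1-\theta+\theta\rho)\ge\log^+(\theta\rho)-2\theta$, and hence
\begin{equation}
\label{eq:stop}
\E_D\log^+(\theta\rho_c(X))\le\tau+2\theta\qquad\text{for all $c$ and $\theta$.}
\end{equation}

Apply Lemma~\ref{lem:pieces} to $p$ with $A=[n]$. For each piece $(B,g)$ put $\tilde g=(g+2^{-|B|})/2$. For $a\in\bits^B$, let $\theta_{B,g,a}$ be the power of 2 in the interval $\big(\tilde g(a)/(4M),\,\tilde g(a)/(2M)\big]$. This is an allowed weight, and $g(a)\le8M\theta_{B,g,a}$. Because the sets of $\mathcal P(x)$ partition $[n]$,
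\begin{align*}
\log\frac{p(x)}{q(x)}&\le\sum_{(B,g)\in\mathcal P(x)}\log\big(g(x_B)\,\rho_{(B,x_B)}(x)\big)\\
&\le\frac{4n}{b}\log(8M)+\sum_{(B,g)\in\mathcal G}\sum_a\log^+\big(\theta_{B,g,a}\,\rho_{(B,a)}(x)\big).
\end{align*}
The double sum has at most $M2^b=1/\tau$ terms, and its weights add up to at most $1/2$. By eqn.~\ref{eq:stop} its expectation is at most 2.
\end{proof}

\section{Proofs for Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume that $n$ is large, and put
\[
r=\lfloor\log(s)/4\rfloor,\qquad b=\lfloor r/(8\epsilon)\rfloor,\qquad u=\lfloor n/b\rfloor,\qquad n'=ub .
\]
The hypotheses give $b\ge124r$, $u\ge\sqrt n$, $n'\ge n/2$ and $ru\ge4\epsilon n$.

There is a subspace $Z\subseteq\mathbb F_2^b$ of dimension $r$ whose non-zero vectors all have weight in $[b/4,3b/4]$. Indeed, $r$ random generators fail to give one with probability at most $2^r\cdot2e^{-b/8}<1$. Regard $Z^u$ as a subspace supported on the first $n'$ coordinates. For a permutation $\pi$ of these coordinates, define $p_\pi$ as follows. Draw a uniform vector of $\mathbb F_2^n$ orthogonal to $\pi Z^u$, and flip each bit independently with probability $\nu$, where $\nu<1/2$ and $H_2(\nu)=\epsilon/2$. Then
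\[
H(p_\pi)\le n-ru+\epsilon n/2\le n-3.5\,\epsilon n .
\]

Each block is computed by reading its variables in order and keeping one sum node for each value of the $r$ partial parity checks. Each such sum node has two product nodes as children, and the noise is placed in the leaves. Taking the product over the blocks and the unused variables gives a D\&C SPN for $p_\pi$ of size $\bigO(n2^r)=\bigO(s^{3/4})$, which is at most $s$.

Let $U$ be the uniform distribution, let $\pi$ be uniformly random, and let $\phi:\bits^n\to[-1,1]$ have Fourier coefficients $\hat\phi$. We have
\[
\E_{p_\pi}[\phi]-\E_U[\phi]=\sum_{0\ne z\in Z^u}(1-2\nu)^{|z|}\hat\phi(\pi z).
\]
The vector $\pi z$ is uniform among $\binom{n'}{|z|}$ vectors, and $\sum\hat\phi^2\le1$. So by the Cauchy--Schwarz inequality,
\[
\E_\pi\big|\E_{p_\pi}[\phi]-\E_U[\phi]\big|\le\sum_{0\ne z\in Z^u}\binom{n'}{|z|}^{-1/2}.
\]

Suppose that $z$ has $j$ non-zero blocks. Then $t=\min\{|z|,n'-|z|\}$ lies in $[jb/4,n'/2]$. The function $t\log(n'/t)$ is concave, increases up to $n'/4$, and has equal values at $n'/4$ and $n'/2$. Hence $\binom{n'}{|z|}\ge(n'/t)^t\ge(4u/j)^{jb/4}$. The number of such $z$ is at most
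\[
(eu2^r/j)^j\le(4u/j)^{j(1+r/2)}\le(4u/j)^{jb/16}.
\]
Since $(4u/j)^j\ge4u$ for $1\le j\le u$, we obtain
\begin{equation}
\label{eq:sq}
\E_\pi\big|\E_{p_\pi}[\phi]-\E_U[\phi]\big|\le u\,(4u)^{-b/16}\le n^{-b/64}=:\zeta .
\end{equation}
As $b=\Theta(\log(s)/\epsilon)$, we can choose $c$ so that $Q\le\zeta^{-1/3}$.

Answer a query $\phi$ by $\E_U[\phi]$ whenever this answer is valid, and by $\E_{p_\pi}[\phi]$ otherwise. Fix the algorithm's random choices, and consider the run in which all answers are $\E_U[\phi]$. Its queries and its output $q$ do not depend on $\pi$. By eqn.~\ref{eq:sq} and Markov's inequality, the actual run differs from this one with probability at most $Q^2\zeta=o(1)$.

Let $F=\{x:q(x)\ge2^{-n+2\epsilon n}\}$, so that $U(F)\le2^{-2\epsilon n}$. By eqn.~\ref{eq:sq}, $\E_\pi[p_\pi(F)]\le2^{-2\epsilon n}+\zeta=o(\epsilon)$. So with probability $1-o(1)$ we have $p_\pi(F)\le\epsilon/2$, and then
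\[
\KL(p_\pi\,\|\,q)\ge(1-\epsilon/2)(n-2\epsilon n)-(n-3.5\,\epsilon n)>\epsilon n .
\]
The success probability averaged over $\pi$ is thus $o(1)$, and so it is $o(1)$ for some $\pi$.
\end{proof}

\section{Proofs for Section \ref{sec:main}}

The capacities at any level add up to at most $M^{L+1}+m\le2M^{L+1}$. Even after multiplication by $M$, this is at most $M^{3L}=2^\Lambda$. So Lemma~\ref{lem:select} applies to sums over items, and also to sums over pairs $(e,t)$ with $t$ as in Lemma~\ref{lem:halves}. We will often use the identity
\begin{equation}
\label{eq:cover}
\xi(S)=\sum_e\alpha_e\,\xi(B\cap S),
\end{equation}
which holds for every cover $\alpha$, every $S\subseteq A$ and all numbers $\xi_i$. Terms with $\alpha_e=0$ are always taken to be zero.

\begin{proof}[Proof of Lemma~\ref{lem:betting}]
Define the conditional probabilities of $D$ arbitrarily after prefixes of probability zero. The expectation is at most
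\[
\sum_xg(x_C\mid x_{C'})\prod_{i\in A\setminus C}D(x_i\mid x_j,\ j\text{ before }i).
\]
The summand is the probability of $x$ under the following process. Generate the variables in order according to $D$, except that on reaching the first element of $C$, draw all of $x_C$ from $g(\cdot\mid x_{C'})$. The sum is therefore 1.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Since $z\le2^z$ for all $z$, we have $Z_e\le\Lambda+2^{Z_e-\Lambda}$. Hence $\alpha_eZ_e\le\Lambda\alpha_e+2^{-\Lambda}y_e2^{Z_e}$. Sum over $e$ and take expectations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
\emph{A lower bound on the cost.} Take any level $k\le L$, any capacity vector of that level, and any covers $\alpha(x)$ subject to it. Put
\[
J=\E\sum_e\alpha_e,\qquad G=\E\sum_e\alpha_eh_X(B)-H(X),\qquad I_j=\E\sum_e\alpha_e\iota_X(B,C_j).
\]
For any ordering of $A$, eqn.~\ref{eq:cover} gives $H(X)=\E\sum_e\alpha_e\ell(B)$. Lemma~\ref{lem:betting}, with $C'=\emptyset$ and $g=\mu_B$, allows us to apply Lemma~\ref{lem:select} to $Z_e=\ell(B)-h_X(B)$. We can also apply it to $Z_e=-\iota_X(B,C_j)$, because
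\[
\E\big[2^{-\iota_X(B,C)}\big]=\sum_a\frac{D_B(a)}{\mu_B(a)}\,\mu_C(a_C)\,\mu_{B\setminus C}(a_{B\setminus C})\le2 .
\]
The two applications give
\begin{equation}
\label{eq:lower}
G\ge-\Lambda J-2,\qquad I_j\ge-\Lambda J-2 .
\end{equation}
The last term of the cost is non-negative, so
\begin{equation}
\label{eq:total}
\E\sum_e\alpha_e\cost_X(e)-H(X)\;\ge\;G+3\Lambda J+\frac1L\sum_{j=1}^kI_j\;\ge\;\Lambda J-4 .
\end{equation}
In particular $\opt_L\ge H(X)-4$.

\emph{An upper bound at level 0.} Give capacity 1 to each set that occurs in the list $\mathcal G$ of Lemma~\ref{lem:pieces}, and cover $x$ by the sets of $\mathcal P(x)$. For each piece, $\E[g(X_B)/\mu_B(X_B)]\le2$. Applying Lemma~\ref{lem:select} with the pieces as indices gives
\[
\E\sum_{(B,g)\in\mathcal P(X)}h_X(B)\le\E[-\log p_A(X)]+4\kappa+2\le H(X)+\bigO(\kappa),
\]
where we used $\KL(D\,\|\,p_A)\le\kappa$. The terms $3\Lambda$ contribute at most $12\kappa$ to the cost. The last terms contribute at most $\kappa$, since $\log b\le\sigma$. Thus $\opt_0\le H(X)+\bigO(\kappa)$.

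Appending an empty cut to an item does not change its cost, so $\opt_{k+1}\le\opt_k$. It follows that $\opt_k-\opt_{k+1}=\bigO(\kappa/L)$ for some $k<L$.

\emph{Computation.} At each level there are $N\le(m+1)^b2^{bL}=2^{\bigO(m_0)}$ items. Since $0\le h_x(B)\le b+1$, costs are $\bigO(b)$ in absolute value, and so $|V(x,y)|=\bigO(mb)$. Rounding all capacities down to multiples of $1/K$, for an integer $K$, changes $V$ by at most $\bigO(Nb^2/K)$. This is because the weight removed from an item can be given to the singletons of its variables. Apply Hoeffding's inequality and a union bound over the $(K+1)^N$ rounded vectors, with $K$ a large multiple of $Nb^2$. We find that $\poly(N,m)\log(2/\delta)$ samples estimate $\E[V(X,y)]$ to within 1, simultaneously for all levels and all $y$.

Minimizing the empirical average of $V(x,y)$ is a single linear program, whose variables are $y$ and one cover for each sample. Solve it at every level. Choose the $k<L$ for which the empirical optimum falls least between levels $k$ and $k+1$, and let $y$ be the solution at level $k$. For any $x$, let $\alpha(x)$ be an optimal cover subject to $y$, computed by a fixed linear programming algorithm. Since $\kappa/L\ge1$, eqn.~\ref{eq:stable} holds.

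The expected cost is then at most $H(X)+\bigO(\kappa)$, so eqn.~\ref{eq:total} gives $\Lambda J=\bigO(\kappa)$, which is eqn.~\ref{eq:few}. By eqn.~\ref{eq:lower}, both $G$ and $\frac1L\sum_jI_j$ are at least $-\bigO(\kappa)$. By eqn.~\ref{eq:total}, their sum is at most $\bigO(\kappa)$. This gives eqns.~\ref{eq:tight} and~\ref{eq:cheap}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
We first show that
\begin{equation}
\label{eq:truecheap}
\E\sum_e\alpha_e\,\iota_X(B,B\cap S_T)\le\bigO(\kappa).
\end{equation}
For each $t$, order $A$ with $S_t$ first, and let $\ell^t_i$ be the corresponding quantities $\ell_i$. Put
\[
Z_{e,t}=\ell^t(B\setminus S_t)-h_X(B)+h_X(B\cap S_t).
\]
Lemma~\ref{lem:betting}, applied to the conditional distribution under $\mu$ of $B\setminus S_t$ given $B\cap S_t$, shows that $\E[2^{Z_{e,t}}]\le1$. Apply Lemma~\ref{lem:select} with the weights $\alpha_e\ind[T=t]\le y_e$. By eqn.~\ref{eq:few} we get $\E\sum_e\alpha_eZ_{e,T}\le\bigO(\kappa)$. By eqn.~\ref{eq:cover},
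\[
\sum_e\alpha_e\,\ell^T(B\setminus S_T)=\ell^T(A\setminus S_T)=-\log D(X)+\log D_{S_T}(X_{S_T}).
\]
Combining these two statements with eqn.~\ref{eq:tight} gives
\[
\E\sum_e\alpha_eh_X(B\cap S_T)\le\E[-\log D_{S_T}(X_{S_T})]+\bigO(\kappa).
\]
Also, by Jensen's inequality,
\[
\E\log\frac{g_T(X_{S_T})}{D_{S_T}(X_{S_T})}\le\log\sum_t\E\,\frac{g_t(X_{S_t})}{D_{S_t}(X_{S_t})}\le\log M\le\kappa .
\]
So $\E\sum_e\alpha_eh_X(B\cap S_T)\le\E[-\log g_T(X_{S_T})]+\bigO(\kappa)$. The same argument applies with $A\setminus S_t$ and $g'_t$ in place of $S_t$ and $g_t$. Adding the two bounds and using the choice of $T$,
\[
\E\sum_e\alpha_e\big(h_X(B\cap S_T)+h_X(B\setminus S_T)\big)\le\E[-\log p_A(X)]+\bigO(\kappa)\le H(X)+\bigO(\kappa).
\]
Now eqn.~\ref{eq:truecheap} follows from eqn.~\ref{eq:tight}.

Next we build a solution at level $k+1$. For each non-singleton $e$, give capacity $y_e$ to every item obtained by appending one of the sets $B\cap S_t$ to $e$. Give capacity 0 to all other non-singletons. The total is at most $M^{k+2}$, as required. In the cover of $x$, move the weight $\alpha_e(x)$ to the item obtained by appending $B\cap S_{T(x)}$. For singletons append the empty set, which has the same cost and cells.

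Dividing a cell $P$ along a set $S$ lowers $|P|\log|P|$ by
\[
|P|\,H_2\big(|P\cap S|/|P|\big)\ge2\min\{|P\cap S|,|P\setminus S|\}.
\]
Together with eqn.~\ref{eq:truecheap}, this shows that
\[
\opt_{k+1}\le\E\sum_e\alpha_e\cost_X(e)+\bigO(\kappa/L)-\frac{2\Lambda}{b\sigma}\,\E[\dist_X(S_T)].
\]
Comparing with eqn.~\ref{eq:stable},
\[
\E[\dist_X(S_T)]\le\bigO\Big(\frac{\kappa}{L}\cdot\frac{b\sigma}{\Lambda}\Big)=\bigO(m\sigma/L)=\bigO(\eta m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sqrt}]
The function $f(C)=H(Y_C)+H(Y_{B\setminus C})-H(Y)$ is submodular and invariant under complementation, and it satisfies $0\le f(C)\le|C|$. Submodularity applied to $C$ and $B\setminus C'$ gives $f(C\setminus C')+f(C'\setminus C)\le f(C)+f(C')$. Applying it again to the two disjoint sets on the left gives
\begin{equation}
\label{eq:xor}
f(C\,\triangle\,C')\le f(C)+f(C').
\end{equation}
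Any $C\subseteq B$ differs from some union of cells $U$ in exactly $\dist_e(C)$ elements. By eqn.~\ref{eq:xor}, $f(C)\le\dist_e(C)+f(U)$. So it suffices to prove that $f(U)\le\sqrt b\,F$, where $F=\sum_jf(C_j)$.

Order $B$ with $U$ first. Let $B_{<i}$ be the set of elements before $i$, and put
\[
\xi_i=f(B_{<i}\cup\{i\})-f(B_{<i}).
\]
Then $\xi(U)=f(U)$ and $\xi(B)=0$. For any $C\subseteq B$ and $i\in C$, submodularity gives $\xi_i\le f((C\cap B_{<i})\cup\{i\})-f(C\cap B_{<i})$. Summing over $i\in C$ shows that $\xi(C)\le f(C)$. Applying this also to $B\setminus C$, we get $|\xi(C)|\le f(C)$.

Each cell $P$ has a distinct vector $v_P\in\bits^k$ recording which sets $C_j$ contain it. For $a\in\bits^k$, let $C^a$ be the symmetric difference of the sets $C_j$ with $a_j=1$. By eqn.~\ref{eq:xor}, $f(C^a)\le F$. Hence
\[
\Big|\sum_P(-1)^{a\cdot v_P}\xi(P)\Big|=|\xi(B)-2\xi(C^a)|\le2F .
\]
Squaring and averaging over $a$ gives $\sum_P\xi(P)^2\le4F^2$. There are at most $b$ cells, and the numbers $\xi(P)$ add up to zero. Therefore
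\[
f(U)=\xi(U)\le\tfrac12\sum_P|\xi(P)|\le\sqrt b\,F .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
Put $a_{e,w}=\E[\alpha_e\ind[W=w]]$, and ignore pairs for which this is zero. Let $\nu_{e,w}$ be the distribution of $X_B$ obtained by weighting outcomes by $\alpha_e\ind[W=w]/a_{e,w}$. For $C\subseteq B$, let $H_{e,w}(C)$ be the entropy of its marginal on $C$, and put
\[
f_{e,w}(C)=H_{e,w}(C)+H_{e,w}(B\setminus C)-H_{e,w}(B).
\]
We need two comparisons. First, entropy is at most log-loss, so for any sets $C_e\subseteq B$,
\begin{equation}
\label{eq:gibbs}
\sum_{e,w}a_{e,w}H_{e,w}(C_e)\le\E\sum_e\alpha_eh_X(C_e).
\end{equation}
Second, for any sets $U_w\subseteq A$,
\begin{equation}
\label{eq:shearer}
H(X_{U_W}\mid W)\le\sum_{e,w}a_{e,w}H_{e,w}(B\cap U_w)+\bigO(\kappa).
\end{equation}
To prove this, condition on $W=w$ and order $A$ with $U_w$ first. Define $\ell_i$ using the conditional distribution of $X$, to which Lemma~\ref{lem:betting} applies equally. By eqn.~\ref{eq:cover}, the conditional entropy is the conditional expectation of $\sum_e\alpha_e\ell(B\cap U_w)$. Let $g_e$ be the marginal of $\nu_{e,w}$ on $B\cap U_w$, and apply Lemma~\ref{lem:select} to
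\[
Z_e=\ell(B\cap U_w)+\log g_e(X_{B\cap U_w}).
\]
After averaging over $w$, the terms $-\alpha_e\log g_e$ contribute exactly the sum in eqn.~\ref{eq:shearer}. The error is at most $\Lambda\,\E\sum_e\alpha_e+2$, which is $\bigO(\kappa)$ by eqn.~\ref{eq:few}.

We have $H(X)-\Lambda\le H(X\mid W)\le H(X)$. So eqn.~\ref{eq:shearer} with $U_w=A$, eqn.~\ref{eq:gibbs} with $C_e=B$, and eqn.~\ref{eq:tight} together show that the three quantities
\begin{equation}
\label{eq:three}
H(X\mid W),\qquad\sum_{e,w}a_{e,w}H_{e,w}(B),\qquad\E\sum_e\alpha_eh_X(B)
\end{equation}
differ by $\bigO(\kappa)$.

For each $j$, apply eqn.~\ref{eq:gibbs} to $C_j$ and to $B\setminus C_j$, and compare the last two quantities in eqn.~\ref{eq:three}. This gives
\[
\sum_{e,w}a_{e,w}f_{e,w}(C_j)\le\E\sum_e\alpha_e\iota_X(B,C_j)+\bigO(\kappa).
\]
By eqn.~\ref{eq:cheap}, the sum of the left side over $j$ is $\bigO(L\kappa)$.

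Finally, apply eqn.~\ref{eq:shearer} to $R_w$ and to $A\setminus R_w$, and compare the first two quantities in eqn.~\ref{eq:three}. Using Lemma~\ref{lem:sqrt} for each $\nu_{e,w}$, we get
\begin{align*}
I(X_{R_W};X_{A\setminus R_W}\mid W)&\le\sum_{e,w}a_{e,w}f_{e,w}(B\cap R_w)+\bigO(\kappa)\\
&\le\E[\dist_X(R_W)]+\bigO(\sqrt b\,L\kappa).
\end{align*}
By the choice of $b$, we have $\sqrt b\,L\kappa=mL\Lambda/\sqrt b\le\eta m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cluster}]
Let $\beta_x(S)$ be the probability that a random edge of $x$ has exactly one endpoint in $S$. Then
\[
\beta_x(S)=\frac1m\sum_e\alpha_e(x)\sum_{P\text{ a cell of }e}\frac{2\,|P\cap S|\,|P\setminus S|}{|P|},
\]
and so
\begin{equation}
\label{eq:beta}
\dist_x(S)\le m\,\beta_x(S)\le2\dist_x(S).
\end{equation}

For a label $w$, let $N_t(w)$ be the number of its $L$ edges that are cut by $S_t$, and let $t(w)$ minimize $N_t(w)$. Fix $x$, and suppose that $W$ consists of $L$ random edges of $x$. Then
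\[
\E\big[2^{-N_t(W)}\big]=\big(1-\beta_x(S_t)/2\big)^L\le2^{-L\beta_x(S_t)/2}.
\]
Bounding a maximum of exponentials by their sum and using Jensen's inequality,
\[
\E\max_t\big(L\beta_x(S_t)/2-N_t(W)\big)\le\log M=\sigma .
\]
Moreover $\E[N_{t(W)}(W)]\le\E[N_{T(x)}(W)]=L\beta_x(S_{T(x)})$. Hence
\[
\E[\beta_x(S_{t(W)})]\le2\beta_x(S_{T(x)})+2\sigma/L .
\]
Now average over $x$, and add $\eta$ for the event that $W$ is chosen uniformly. Proposition~\ref{prop:hidden} and eqn.~\ref{eq:beta} give $\E[\beta_X(S_{t(W)})]=\bigO(\eta)$.

The weight of the cut $S$ in $\Gamma_w$ is $\E[\ind[W=w]\,\beta_X(S)]$. So the cuts $S_{t(w)}$, which have at least $m/3$ vertices on each side, have total weight $\bigO(\eta)$ when summed over $w$. The same is then true in the estimated graphs. By Theorem~\ref{thm:lr}, the cuts $R_w$ have total weight $\bigO(\sigma\eta)$ in the estimated graphs, and hence also in the true ones. That is, $\E[\beta_X(R_W)]=\bigO(\sigma\eta)$, and eqn.~\ref{eq:beta} completes the proof.
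\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Compute $\mu$, then the covers of Proposition~\ref{prop:lp}, and then estimates of the graphs $\Gamma_w$. Use fresh samples for each stage and allow each a failure probability of $\delta/3$. There are at most $m^{2L+2}$ weights to estimate, so Hoeffding's inequality gives total error at most $\eta$ within the stated time.

Every label has probability at least $\eta\,m^{-2L}\ge2^{-\Lambda}$, because $\log m\le\sigma$ and $1/\eta\le L$. Labeling an example requires one linear program of size $2^{\bigO(m_0)}$. This proves item 1. Item 2 is part of Theorem~\ref{thm:lr}, and item 3 follows from Propositions~\ref{prop:sound} and~\ref{prop:cluster}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We define a recursive procedure that takes a set $A$ and a sampler for a distribution $D$ on $\bits^A$. The first call has $A=[n]$ and $D=p$.

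If $|A|<m_0$, return the table of Fact~\ref{fact:table}, written as a weighted sum of products of indicator leaves. Its KL error is at most 1. If this happens at the first call we are done, since $\epsilon n\ge1$.

Otherwise apply Theorem~\ref{thm:split}, and let $\mathcal W$ be the set of labels, so that $|\mathcal W|\le2^\Lambda$. Let $D^w$ be the distribution of $X$ given $W=w$, which can be sampled by rejection. Make recursive calls on the marginals of $D^w$ on $R_w$ and on $A\setminus R_w$, obtaining networks $q_w$ and $q'_w$. Return
\[
q(x)=\frac1{|\mathcal W|}\sum_{w\in\mathcal W}q_w(x_{R_w})\,q'_w(x_{A\setminus R_w}).
\]
By induction, this is a D\&C SPN with scope $A$ that computes a normalized distribution.

\emph{The hypothesis of Theorem~\ref{thm:split} is maintained.} Each level of the recursion multiplies $|A|$ by at most $3/4$. So there are at most $1+\log_{4/3}n\le\sigma$ levels. Each label has probability at least $2^{-\Lambda}$, so $D^w\le2^\Lambda D$ pointwise. Such inequalities are preserved by marginalization. Hence $D\le2^{\sigma\Lambda}p_A$ in every call.

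\emph{Error.} Keeping only the term $w=W$ in $q(X)$ gives
\[
\E[-\log q(X)]\le\Lambda+\E\big[-\log q_W(X_{R_W})-\log q'_W(X_{A\setminus R_W})\big].
\]
Subtracting $H(X)$ and using $H(X\mid W)\le H(X)$, we get
\begin{align*}
\KL(D\,\|\,q)\le{}&\Lambda+I(X_{R_W};X_{A\setminus R_W}\mid W)\\
&+\sum_w\Pr[W=w]\Big(\KL(D^w_{R_w}\,\|\,q_w)+\KL(D^w_{A\setminus R_w}\,\|\,q'_w)\Big).
\end{align*}
Since $\Lambda\le\eta|A|$, the first line is at most $c_1\sigma\eta|A|$ for an absolute constant $c_1\ge1$ that does not depend on $c_0$. A table returned below the first call has $|A|\ge m_0/4\ge1/\eta$, so its error is also at most $c_1\sigma\eta|A|$. By induction, a call that uses at most $d$ levels has error at most $d\,c_1\sigma\eta|A|$. At the root this is at most $c_1\sigma^2\eta n=c_0c_1\epsilon n$, and we take $c_0<1/c_1$.

\emph{Resources.} There are at most $(2^{\Lambda+1})^{\sigma}=2^{\bigO(m_0)}$ calls. Give each call fresh samples, and a failure probability equal to $1/200$ divided by this bound. One sample in a call takes in expectation at most $2^\Lambda$ samples and labelings in its parent. It therefore takes expected time $2^{\sigma\Lambda}\,2^{\bigO(m_0)}=2^{\bigO(m_0)}$ in all. Stop the algorithm if it exceeds 200 times the resulting bound on its expected running time. The total failure probability is then at most $1/100$, and the running time is $2^{\bigO(m_0)}=\exp\big(\bigO(\log(s)^{23}/\epsilon^7)\big)$.
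\end{proof}

\end{document}
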